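# Smooth Neuro-Relational Programs: Small Databases Determine Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-Relational Programs (NRPs) are non-recursive Datalog-style programs over databases whose facts carry real vectors. With ReLU transformations they express first-order logic. Their equivalence problem is therefore undecidable, and no computable bound limits the size of a database that tells two programs apart. We prove that such a bound exists for activations such as sigmoid, tanh and SiLU. If two of these *smooth* NRPs differ on some database, they differ on one whose size is elementary in the size of the programs, whatever their real parameters. There is no restriction on arity, depth or degree. The theorem thus covers graph neural networks with global readout, their higher-order variants and Deep Homomorphism Networks, and it extends to softmax attention. As a consequence, a finite test set determines a smooth NRP on databases of all sizes. Equivalence under all settings of the trainable parameters is decidable. For fixed rational parameters, equivalence is decidable under Schanuel's conjecture. On dense databases we also obtain a complete set of rewrite laws for equality-free terms. As classifiers, smooth NRPs still compute every uniform TC⁰ query over ordered classical databases.

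## 1 Introduction

Soeteman et al. [20] introduced Neuro-Relational Programs (NRPs), in which joins and projections derive facts while multiplying and summing their vector embeddings. NRPs include Graph Neural Networks (GNNs) and Deep Homomorphism Networks (DHNs). With ReLU networks as transformations, they have the power of the counting logic FOCQ and capture uniform TC⁰ over ordered classical databases.

An NRP is both a query and a neural architecture, and each role raises a basic question. A query is rewritten by an optimizer, so we want to decide whether two programs are equivalent. An architecture is trained on small inputs and applied to large ones, so we want its values on small databases to determine its values everywhere.

Neither is possible with ReLU. Since FOCQ contains first-order logic, Trakhtenbrot's theorem [21] excludes both a decision procedure and a computable size bound. Even within one architecture, $\mathrm{ReLU}(n-c)$ agrees with $0$ on all databases with $n\le c$ elements.

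We show that these failures depend on the activation function. We call an NRP *smooth* if its transformations are built from arithmetic, exponentiation and division by sums of exponentials. Our results are as follows.

- *Small databases determine equivalence.* Two smooth NRPs that differ on a database $D$ also differ on a database of elementary size, obtained by copying a few elements of $D$. The bound does not depend on the parameter values (Theorem 3.2). The same holds for networks with softmax attention (Theorem 4.2).
- *Size generalization is exact.* One explicit finite set of databases separates all inequivalent smooth NRPs of a given size (Corollary 6.1).
- *Equivalence is decidable* for programs with trainable parameters. With fixed rational parameters, it is exactly as hard as testing a single exponential constant for zero (Theorem 6.2).
- *The familiar rewrite laws are complete* for equality-free terms on dense databases (Theorem 6.3).
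- *No classification power is lost on classical databases.* There, smooth NRPs decide every query of FOCQ (Proposition 6.4).

The proof replaces each element by a variable number of copies, which turns the output into an analytic function of these multiplicities. Its main step shows that multiplicities outside the activations cannot cancel against multiplicities inside them. This lets us select a few relevant elements, one layer at a time. The argument depends on a design decision of [20]: embeddings never influence which facts are derived. In Lara [2], where values can filter tuples, first-order logic is again expressible.

The bound is elementary but far too large for practice. We do not cover layer normalization, softplus or the error-function form of GELU. We also do not cover equivalence restricted to ordered databases.

## 2 Related Work

*Query equivalence.* Equivalence of conjunctive queries is decidable under set semantics [5] and bag semantics [6]. Cohen, Sagiv and Nutt [8] handle negation and one outermost aggregate by a reduction to small databases. This is the closest precursor of our theorem. DeHaan [9] treats nested queries with uninterpreted aggregates, and Wang et al. [22] give complete rewrite rules for sum-product expressions. These results do not allow interpreted non-polynomial functions between nested sums.

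*Static analysis of graph networks.* Benedikt et al. [3] prove decidability and undecidability results for GNNs with piecewise linear activations. Schönherr et al. [19] show that emptiness and subsumption are undecidable for DHNs with sum aggregation. Such questions about classifiers remain undecidable for smooth NRPs. Our positive results concern the computed embeddings.

*Size generalization.* GNNs can fit small graphs and fail on large ones [24]. Sampling gives approximate guarantees under continuity assumptions [15]. Chen, Ma and Li [7] relate computable exact bounds to decidable equivalence, and Yang et al. [23] rule out such bounds for transformers on strings.

*Exponential expressions.* Identities in a fixed number of variables are well understood [10]. The difficulty here is that a program yields a different expression for every database. We borrow four tools:

- vertex weights, from the theory of homomorphism counts [16];
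- Ax's theorem on exponentials [1];
- the partial derivative method [18], in the form used by Forbes and Shpilka [11];
- Khovanskii's bound on zeros [14], which Karpinski and Macintyre [13] applied to sigmoid networks.

## 3 Smooth Neuro-Relational Programs

We first recall the framework of [20]. Each relation symbol has a content arity $k$ and an embedding dimension $d$. An *e-database* $D$ is a finite set of facts $R(\mathbf a)\langle\mathbf e\rangle$, with at most one embedding $\mathbf e\in\mathbb R^d$ for each $R$ and each $k$-tuple $\mathbf a$. Its *elements* form the active domain $\mathrm{adom}(D)$. It is *classical* if all embedding dimensions are $0$.

*Programs.* An NRP is a sequence of rules. Each rule defines a new relation from the input relations and from earlier ones.

1. A *conjunction rule* $R(\mathbf x)\Leftarrow R_1(\mathbf x_1)\wedge\dots\wedge R_\ell(\mathbf x_\ell)$ derives facts as in Datalog. Each match contributes the coordinatewise product of its embeddings, with shorter vectors padded by ones. Contributions to the same fact are summed.
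2. A *disjunction rule* $R(\mathbf x)\Leftarrow R_1(\mathbf x)\vee\dots\vee R_\ell(\mathbf x)$ forms a union and sums the embeddings present.
3. A *transformation rule* $R(\mathbf x)\langle\mu\rangle\Leftarrow R_0(\mathbf x)$ applies $\mu$ to each embedding.

The output is the last relation, including its embeddings. Two programs with the same input schema and output type are *equivalent* if their outputs agree on every e-database.

*Smooth transformations.* The *smooth expressions* in real variables $z$ and real constants $c$ are

$$e ::= c \mid z \mid e+e \mid e\cdot e \mid \exp(e) \mid \frac{1}{\exp(e_1)+\dots+\exp(e_r)}\qquad(r\ge1).$$

An NRP is *smooth* if every coordinate of every transformation is a smooth expression. Smooth expressions are closed under composition. They include affine maps, the sigmoid $\sigma(z)=1/(\exp(0)+\exp(-z))$, tanh, SiLU, Mish, the tanh form of GELU, Gaussians, and softmax over the coordinates of a vector.

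The *size* of a program is its number of symbols, including the schema with arities and dimensions in unary. Each real constant counts as one symbol.

**Example 3.1.** Equivalent programs can look very different. Let $h(x)$ be a scalar computed for every element by an arbitrarily deep smooth NRP. Since $\sigma(z)+\sigma(-z)=1$, every database with $n$ elements satisfies

$$\sum_x\sum_y\sigma\big(h(x)-h(y)\big)=\frac{n^2}{2}.$$

*Blow-ups.* The *induced sub-database* $D[S]$ consists of the facts of $D$ whose elements all lie in $S$. For $m:\mathrm{adom}(D)\to\mathbb N_{>0}$, the *blow-up* $D^m$ replaces each element $a$ by $m_a$ copies. A tuple of copies is a fact exactly if the original tuple is, and it has the same embedding.

**Theorem 3.2.** *There is an elementary function $N$ with the following property. If two smooth NRPs of size at most $s$ differ on an e-database $D$, then they differ on an e-database with at most $N(s)$ elements that is a blow-up of an induced sub-database of $D$.*

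The theorem therefore holds within every class closed under induced sub-databases and blow-ups. Examples are simple graphs, triangle-free graphs, and databases whose embeddings come from a fixed finite set.

**Remark 3.3.** The function $N$ must be at least exponential. A program of size $O(k)$ can test for a directed walk of length $2^k$. On databases with at most $2^k$ elements, such a walk exists if and only if a walk of length $2^k+1$ does.

## 4 Smooth Programs and Smooth Terms

We work with a variant of the terms of FOCQ in which exponentiation replaces $\max$.

*Atoms.* There are three kinds of atoms.

- $R_j(\mathbf x)$ is the $j$-th embedding value of the input fact $R(\mathbf x)$, or $0$ if that fact is absent.
- $[q](\mathbf x)\in\{0,1\}$ is the truth value of an equality-free conjunctive query $q$ over the input schema.
- $1_{x=y}$ tests equality.

*Terms.* The *smooth terms* are

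$$\theta ::= c\mid \text{atom}\mid\theta+\theta\mid\theta\cdot\theta\mid\textstyle\sum_y\theta\mid\exp(\theta)\mid 1/\delta ,$$

where variables range over the active domain. A *plain* denominator $\delta$ has the form $\exp(\theta_1)+\dots+\exp(\theta_r)$ with $r\ge1$. We also allow the *attention* denominators

$$\textstyle\sum_y\exp(\theta)\qquad\text{and}\qquad\delta_0+\sum_y[q]\cdot\exp(\theta)\quad(\delta_0\text{ plain}).$$

Terms containing these are evaluated only on non-empty domains.

A term is *equality-free* if it has no atom $1_{x=y}$. Its *depth* is the nesting depth of $\exp$. Its size counts all symbols, including those of its conjunctive queries and of the schema.

**Proposition 4.1.** *For any two smooth NRPs with the same input schema and output type, there is a closed equality-free term $\Delta$ with plain denominators such that $\Delta(D)=0$ if and only if the programs agree on $D$. The size of $\Delta$ is elementary in the size of the programs.*

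The proof is in Appendix A. Theorem 3.2 is trivial if $\mathrm{adom}(D)$ is empty, and otherwise follows from Proposition 4.1 and the next result.

**Theorem 4.2.** *Let $\Theta$ be a closed equality-free smooth term of size at most $s$, and let $D$ have a non-empty domain. If $\Theta(D)\ne0$, then $\Theta$ is non-zero on an e-database with at most $2^{2^{O(s^5)}}$ elements that is a blow-up of an induced sub-database of $D$.*

**Example 4.3.** If the score $\alpha(x,y)$ and the value $h(y)$ are equality-free smooth terms, so is the attention head

$$\frac{\sum_y\exp(\alpha(x,y))\cdot h(y)}{\sum_y\exp(\alpha(x,y))}.$$

The denominator $\exp(\alpha(x,x))+\sum_y[E](x,y)\cdot\exp(\alpha(x,y))$ gives attention over a vertex and its neighbours, and $\alpha=0$ gives mean aggregation. Applied to a sum of squared output differences, Theorem 4.2 thus covers graph attention networks and unmasked transformers with smooth feedforward layers.

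## 5 Small Databases Determine Equivalence

We now prove Theorem 4.2. Fix $\Theta$ and $D$, and let $A=\mathrm{adom}(D)$. Lemmas 5.1, 5.3 and 5.5 are proved in Appendix B.

### 5.1 Real Multiplicities

For non-empty $S\subseteq A$, let $\Omega_S$ be the set of non-zero vectors in $\mathbb R_{\ge0}^A$ that vanish outside $S$. An *instance over* $Z\subseteq A$ is a subterm of $\Theta$ with elements of $Z$ substituted for its free variables.

For an instance $\theta$ and $w\in\Omega_A$, define $\theta(w)$ by evaluating atoms in $D$ and reading each sum $\sum_y\eta$ as

$$\sum_{a\in A}w_a\cdot\eta[y/a].$$

All denominators are positive on $\Omega_A$. Hence $\theta(w)$ is continuous on $\Omega_A$ and analytic on the dense subset $(0,\infty)^S$ of each $\Omega_S$. We write $f|_S$ for the restriction of a function $f$ to $\Omega_S$. If $f|_S\ne0$ and $S\subseteq S'$, then $f|_{S'}\ne0$.

The atoms $R_j$ and $[q]$ have the same value on a tuple of copies as on the original tuple. By induction on terms, every positive integer vector $m$ satisfies

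$$\Theta(D^m)=\Theta(m).\tag{1}$$

For non-empty $Z$, let $V_d(Z)$ be the real vector space of functions on $\Omega_A$ spanned by $1$ and the instances over $Z$ of depth at most $d$. In particular, $V_{-1}(Z)=\mathbb R$. The spanning set has at most $(s+1)|Z|^s$ members.

### 5.2 Outer and Inner Sums

A sum in an instance $\theta$ is *outer* if it is not in the scope of any $\exp$ of $\theta$. Let $\theta(v,w)$ be the value obtained when outer sums use the multiplicities $v\in\Omega_A$ and all other sums use $w$. For $f\in V_d(Z)$, fix a representation as a linear combination of the spanning set, and define $f(v,w)$ by linearity. Then $f(w,w)=f(w)$.

Let $Z\subseteq Y$ and let $S$ be non-empty. For $v\in\Omega_Y$, outer sums range only over $Y$. Clearing denominators therefore gives, on $\Omega_Y\times\Omega_S$, an identity

$$Q(v,w)\cdot f(v,w)=\sum_{j=1}^r p_j(v)\cdot\exp\big(u_j(w)\big).\tag{2}$$

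Here $Q>0$, and the $p_j$ are polynomials in $(v_a)_{a\in Y}$. Each $u_j$ is a possibly empty sum of instances over $Y$ of arguments of $\exp$, and lies in $V_{d-1}(Y)$.

By merging and deleting summands, we may assume that all $p_j$ are non-zero and that no two $u_j$ differ by a constant on $\Omega_S$. We then call (2) a *reduced expansion*. The case $r=0$ is allowed.

**Lemma 5.1.** *Let $U\subseteq\mathbb R^k$ be open and connected, with coordinates $w$. Let $G$ be a finite set of analytic functions on $U$ that is contained in the field $\mathbb R(w,\exp(g):g\in G)$. If $u_1,\dots,u_r$ are integer combinations of members of $G$ and no two differ by a constant, then $\exp(u_1),\dots,\exp(u_r)$ are linearly independent over $\mathbb R[w]$.*

We apply the lemma with $U=(0,\infty)^S$ and with $G$ the set of all instances over $S$ of arguments of $\exp$. The hypothesis holds because on $U$ every sum ranges over $S$.

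**Lemma 5.2.** *Let $f\in V_d(S)$. If $f|_S=0$, then $f(v,w)=0$ for all $v,w\in\Omega_S$.*

*Proof.* Take a reduced expansion with $Y=S$. For $v=w$ its right-hand side vanishes identically, so $r=0$ by Lemma 5.1. ∎

Once $w$ is fixed, $f(v,w)$ is a rational function of $v$ with affine denominators. A few elements suffice to see that such a function is non-zero.

**Lemma 5.3.** *Let $f\in V_d(Z)$ and $f(w^0)\ne0$. There are a set $Y\supseteq Z$ with $|Y|\le2|Z|+64s^2$ and a vector $v\in\Omega_Y$ such that $f(v,w^0)\ne0$.*

### 5.3 Selecting Few Elements

**Proposition 5.4.** *If $\Theta(D)\ne0$, then $\Theta|_S\ne0$ for some $S\subseteq A$ of size $2^{O(s^3)}$.*

*Proof.* Write $z^+=2z+64s^2$, and define

$$B_{-1}(z)=z,\qquad B_d(z)=(s+1)(z^+)^s\cdot B_{d-1}(z^+).$$

We prove the following claim by induction on $d$. For every non-empty $Z$ and every non-zero $f\in V_d(Z)$, there is a set $S\supseteq Z$ with $|S|\le B_d(|Z|)$ and $f|_S\ne0$. For $d=-1$, take $S=Z$. Now let $d\ge0$.

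*Elements for the outer sums.* Choose $w^0$ with $f(w^0)\ne0$, and take $Y$ from Lemma 5.3. A reduced expansion (2) on $\Omega_Y\times\Omega_A$ then has $r\ge1$.

*Elements for the inner sums.* We construct $S\supseteq Y$ such that $g\mapsto g|_S$ is injective on $V_{d-1}(Y)$. Start with $S=Y$. While the kernel contains some $g\ne0$, add to $S$ the set that the induction hypothesis provides for $g$. Each step lowers the dimension of the kernel. Hence

$$|S|\le\dim V_{d-1}(Y)\cdot B_{d-1}(|Y|)\le B_d(|Z|).$$

*Recombining the two.* The space $V_{d-1}(Y)$ contains the exponents $u_j$ and all constants. By injectivity, no two $u_j$ differ by a constant on $\Omega_S$. Choose $v\in\Omega_Y$ with $p_1(v)\ne0$. By Lemma 5.1, the right-hand side of (2) is non-zero for some $w\in\Omega_S$. So $f(v,w)\ne0$ with $v,w\in\Omega_S$, and Lemma 5.2 gives $f|_S\ne0$. This proves the claim.

By (1), $\Theta(w)$ is non-zero at the all-ones vector. Apply the claim to $f=\Theta$, a singleton $Z$ and $d=s$. In the recursion for $B_s(1)$, every argument is $2^{O(s)}$. Each of the $s+1$ factors is therefore $2^{O(s^2)}$, and $B_s(1)=2^{O(s^3)}$. ∎

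### 5.4 Back to Databases

It remains to replace real multiplicities by small integers.

**Lemma 5.5.** *Let $I$ be $\mathbb R$ or $(0,\infty)$. Let $f:I^k\to\mathbb R$ be computed by a straight-line program with $L$ gates. Each gate is a variable, real constant, sum, product, exponential, or reciprocal of a function that is positive on $I^k$. If $f\ne0$, then $f$ is non-zero at a point of $\{1,\dots,M\}^k$, where $M=2^{O(L^2)}$.*

*Proof of Theorem 4.2.* Take $S$ from Proposition 5.4 and enlarge it to a set $S'$ in two ways.

- For each $a\in S$, add the elements of one fact containing $a$.
- For each atom $[q]$ of $\Theta$ and each tuple over $S$ that satisfies $q$ in $D$, add the elements of one match.

Then $D'=D[S']$ has active domain $S'$, and $|S'|=2^{O(s^4)}$.

On tuples over $S$, all atoms of $\Theta$ have the same values in $D'$ as in $D$. Indeed, true conjunctive queries keep a match, and false ones stay false by monotonicity. The functions $\Theta(w)$ defined by $D'$ and by $D$ therefore agree on $\Omega_S$. By continuity, the function defined by $D'$ is non-zero somewhere on $(0,\infty)^{S'}$.

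This function has a straight-line program with $L=O(s|S'|^{s+1})=2^{O(s^5)}$ gates. Lemma 5.5 gives a vector $m\in\{1,\dots,M\}^{S'}$ at which it is non-zero. By (1), $\Theta((D')^m)\ne0$, and $(D')^m$ has at most $M|S'|=2^{2^{O(s^5)}}$ elements. ∎

## 6 Static Analysis of Smooth NRPs

### 6.1 Test Sets and Decidability

**Corollary 6.1.** *There is an elementary function $N'$ such that two smooth NRPs of size at most $s$ are equivalent if they agree on all e-databases with at most $N'(s)$ elements and with embedding values in $\{1,\dots,N'(s)\}$.*

*Proof.* If the programs are inequivalent, Theorem 3.2 gives a small database on which they differ. Keep its facts and regard its embedding values as variables. Then $\Delta$ becomes a non-zero smooth expression of elementary size. Apply Lemma 5.5 with $I=\mathbb R$. ∎

For each schema, this test set is finite up to isomorphism. A smooth NRP that fits a smooth target exactly on it, with both of size at most $s$, equals the target on databases of every size.

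For optimization before training, parameters should remain symbolic. A *trainable NRP* is a smooth NRP whose constants are rationals or parameter symbols, and in which every argument of $\exp$ vanishes identically when all parameters are $0$. This holds for feedforward networks with sigmoid, tanh or SiLU activations whose weights and biases are parameters. Two trainable NRPs, which may share parameters, are *equivalent* if they are equivalent under every real assignment to the parameters.

**Theorem 6.2.**

1. *Equivalence of trainable NRPs is decidable.*
2. *Equivalence of smooth NRPs with rational constants is Turing-equivalent to deciding whether a variable-free smooth expression with rational constants is zero. In particular, it is decidable under Schanuel's conjecture.*

The proofs of this and the next two results are in Appendix C.

### 6.2 Complete Rewrite Laws

An e-database is *dense* if its domain is non-empty and every relation contains all tuples over the domain, as in tensor programs. A *tensor term* is a smooth term with plain denominators whose only atoms are embedding values $R_j(\mathbf x)$. Consider the following laws:

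- the axioms of commutative $\mathbb R$-algebras;
- $\exp(\theta+\theta')=\exp(\theta)\cdot\exp(\theta')$, $\ \exp(c)=e^c$, and $\delta\cdot(1/\delta)=1$;
- $\sum_y(\theta+\theta')=\sum_y\theta+\sum_y\theta'$, and $\sum_y(\eta\cdot\theta)=\eta\cdot\sum_y\theta$ if $y$ is not free in $\eta$;
- $\sum_x\sum_y\theta=\sum_y\sum_x\theta$, and renaming of bound variables.

**Theorem 6.3.** *Two tensor terms agree on all dense e-databases under all assignments if and only if their equality follows from these laws.*

This extends the completeness theorem for sum-product expressions [22] to terms with activations.

### 6.3 Smooth Programs as Classifiers

A *simply-gated* NRP [20] returns the output tuples whose embeddings satisfy a fixed Boolean combination of conditions $e_i>0$.

**Proposition 6.4.** *Over classical databases, every query definable in FOCQ is computed by a simply-gated smooth NRP.*

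By [20, Section 6], simply-gated smooth NRPs thus compute every uniform TC⁰ query over ordered classical databases. The translation is effective, so equivalence of *gated* smooth NRPs is undecidable by Trakhtenbrot's theorem. Theorem 3.2 therefore cannot be extended from equality of embeddings to equality of their signs.

## 7 Conclusion

A smooth NRP is determined by its values on databases of elementary size, independently of its parameters. This gives finite test sets and decision procedures for a language that, as a classifier on classical databases, contains all of FOCQ.

Three questions remain open. The first is whether Theorem 3.2 extends to layer normalization and other analytic transformations. Lemma 5.2 fails for softplus, because $\mathrm{softplus}(z)-\mathrm{softplus}(-z)=z$ turns inner sums into outer ones. The second is equivalence over ordered databases, which are not closed under blow-ups. The third is the true growth of $N$ and the complexity of equivalence.

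## A Proofs for Section 4

*Proof of Proposition 4.1.* The first step adapts the translation into FOCQ from [20]. For each relation $R$ of a program, we construct a term $\iota^R(\mathbf x)$ that indicates whether the fact is present. We also construct terms $\theta^R_j(\mathbf x)$ for its embedding values, equal to $0$ on absent facts.

*Facts.* The derived facts are those of the non-recursive Datalog program obtained by ignoring embeddings. They are thus defined by a union of conjunctive queries, with equalities arising from repeated head variables. Equalities involving a quantified variable can be removed by substitution. Each conjunctive query then becomes a product $\kappa_i$ of equality atoms and one atom $[q]$. Put $\iota^R=1-\prod_i(1-\kappa_i)$.

*Embeddings.* For input relations, put $\theta^R_j=R_j$. For a rule with head $R(\mathbf y)$ and variables $\mathbf z$, put

$$\theta^R_j(\mathbf x)=\sum_{\mathbf z}1_{\mathbf x=\mathbf y}\cdot\beta_j .$$

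Here $\mathbf x$ is fresh, $1_{\mathbf x=\mathbf y}$ is a product of equality atoms, and $\beta_j$ depends on the rule.

- For a conjunction of atoms $R_i(\mathbf y_i)$, it is $\prod_i\theta^{R_i}_j(\mathbf y_i)$. If $R_i$ has dimension less than $j$, its factor is $\iota^{R_i}(\mathbf y_i)$ instead.
- For a disjunction, it is $\theta^{R_1}_j(\mathbf y)+\dots+\theta^{R_\ell}_j(\mathbf y)$.
- For a transformation, it is $\iota^{R_0}(\mathbf y)\cdot\mu_j\big(\theta^{R_0}_1(\mathbf y),\dots,\theta^{R_0}_{d}(\mathbf y)\big)$, where $d$ is the dimension of $R_0$.

If $R$ and $R'$ are the two output relations, the closed term

$$\sum_{\mathbf x}\Big((\iota^R-\iota^{R'})^2+\sum_j(\theta^R_j-\theta^{R'}_j)^2\Big)$$

vanishes exactly where the programs agree. Its denominators are plain.

*Removing equality.* Let $\theta$ be a term with plain denominators whose free variables are among the distinct variables $\mathbf x=x_1,\dots,x_k$. Assume that bound variables are renamed apart. By induction on size, we define an equality-free term $\theta^*(\mathbf x)$ that agrees with $\theta$ on all tuples of pairwise distinct elements.

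Replace an equality atom by $1$ if its two variables coincide, and by $0$ otherwise. Keep the other atoms, and let $*$ commute with arithmetic, $\exp$ and reciprocals. For sums, put

$$\Big(\sum_y\theta\Big)^*=\sum_y\theta^*(\mathbf x,y)+\sum_{i=1}^k\Big((\theta[y/x_i])^*(\mathbf x)-\theta^*(\mathbf x,x_i)\Big).$$

The first sum is correct for every $y$ outside $\mathbf x$, and the second corrects the remaining $k$ summands. Denominators stay plain. Applying $*$ to the closed term above gives $\Delta$. Each step increases the size by an elementary amount. ∎

## B Proofs for Section 5

*Proof of Lemma 5.1.* We use the following case of Ax's theorem [1, Theorem 3]. If analytic functions $y_1,\dots,y_n$ on $U$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R\big(y_1,\dots,y_n,\exp(y_1),\dots,\exp(y_n)\big)\ \ge\ n+\operatorname{rank}\big(\partial y_i/\partial w_a\big).$$

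The additive group generated by $G$ modulo constants is finitely generated and torsion-free. Choose integer combinations $y_1,\dots,y_m$ of members of $G$ that form a basis of it. For $g\in G$, the function $\exp(g)$ is a constant times a Laurent monomial in the $\exp(y_i)$. Hence the field

$$K=\mathbb R\big(w,\exp(y_1),\dots,\exp(y_m)\big)$$

contains $G$, and therefore all $y_i$.

For all but countably many $\lambda\in\mathbb R$, the functions $y_1,\dots,y_m,\lambda w_1,\dots,\lambda w_k$ are linearly independent over $\mathbb Q$ modulo constants. This is because each non-zero vector of rational coefficients gives a relation for at most one $\lambda$. Fix such a $\lambda\ne0$.

The Jacobian of these $m+k$ functions has rank $k$. By Ax's theorem, the field $K(\exp(\lambda w_1),\dots,\exp(\lambda w_k))$ has transcendence degree at least $m+2k$. It has $m+2k$ generators, so they are algebraically independent. In particular, the coordinates $w$ and the $\exp(y_i)$ are algebraically independent.

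The functions $\exp(u_j)$ are non-zero constant multiples of pairwise distinct Laurent monomials in the $\exp(y_i)$. They are thus linearly independent over $\mathbb R[w]$. ∎

*Proof of Lemma 5.3.* Put $h(v)=f(v,w^0)$, so that $h(w^0)\ne0$. Choose an inclusion-minimal $Y$ with $Z\subseteq Y\subseteq A$ and $h|_Y\ne0$. Let $T=Y\setminus Z$, $t=|T|$ and $z=|Z|$.

Choose a point of $(0,\infty)^Y$ at which $h$ is non-zero, and fix the coordinates in $Z$ to their values there. Then $h$ becomes a non-zero rational function of $(v_a)_{a\in T}$. Its denominators are positive at the origin, because $Z$ is non-empty. We compare two bounds on the dimension of the span of the derivatives

$$\partial_Bh=\Big(\prod_{a\in B}\frac{\partial}{\partial v_a}\Big)h,\qquad B\subseteq T.$$

*Lower bound.* By minimality of $Y$, the function $h$ vanishes whenever some $v_a$ with $a\in T$ is $0$. So every monomial of its Taylor series at the origin is divisible by $\prod_{a\in T}v_a$. Let $v^\gamma$ be the least such monomial in graded lexicographic order. The least monomial of $\partial_Bh$ is then $v^\gamma/\prod_{a\in B}v_a$. These monomials are distinct, so the dimension is $2^t$.

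*Upper bound.* With $w^0$ fixed, every exponential is a constant and every denominator is affine in $v$. By induction on terms, an instance expands on $\Omega_Y$ into at most $(|Y|+1)^s$ products. Each product is a constant times at most $s$ factors $\ell^{\pm1}$ with $\ell$ affine.

Differentiating such a product only lowers the exponents of its factors. Its derivatives of order at most $t$ therefore span a space of dimension at most $(t+1)^s$. Since $f$ combines at most $(s+1)z^s$ spanning functions,

$$2^t\le(s+1)z^s\,(z+t+1)^s\,(t+1)^s.$$

If $t>\max(z,s)$, the right-hand side is at most $(2t)^{4s}$. Then $t\le4s\log_2(2t)\le8s\sqrt t$, so $t\le64s^2$. In all cases $t\le z+64s^2$, as required. ∎

*Proof of Lemma 5.5.* We use the one-variable case of Khovanskii's theorem ([14]; see [12, Theorem 3.1]). Let $g_1,\dots,g_L$ be analytic on an open interval, and suppose that each derivative $g_i'$ is a polynomial of degree at most $\alpha$ in $g_1,\dots,g_i$. Then a polynomial of degree $\beta$ in the $g_i$ has at most $2^{L(L-1)/2}\beta(\alpha+\beta)^L$ simple zeros.

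Fix all coordinates of $f$ but one. By the chain rule, the gates satisfy the hypothesis with $\alpha=2L$, since each gate raises the degree by at most $2$.

Suppose that the resulting function $g$ is not identically zero and has at least $K\ge2$ zeros. For small $\varepsilon>0$, the function $g^2-\varepsilon$ has a zero in each of the $K-1$ gaps between them. These zeros are simple unless $\varepsilon$ is one of the countably many critical values of $g^2$. Hence $K<M$, where

$$M=2^{L(L-1)/2+1}(2L+2)^L+2.$$

Now start at a point where $f\ne0$. By the bound on zeros, we can move its coordinates into $\{1,\dots,M\}$ one at a time while keeping $f\ne0$. ∎

## C Proofs for Section 6

*Proof of Theorem 6.2.* (1) The bound in Theorem 3.2 does not depend on the parameter values. It therefore suffices to examine the finitely many sets of facts over at most $N(s)$ elements. For each of them, first compare the derived output facts. Each difference of output coordinates is then a smooth expression $e$ in the parameters and the input embedding values. We must test whether $e$ vanishes identically, for which we use a standard ascending chain argument (see [4]).

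Write $e$ as a straight-line program $g_1,\dots,g_L=e$. At the origin every argument of $\exp$ is $0$, so each $g_i$ has a computable rational value there. By the chain rule, each partial derivative of a gate is a polynomial in the gates with rational coefficients. This defines one derivation of $\mathbb Q[X_1,\dots,X_L]$ for each variable.

Let $J_i$ be the ideal generated by all iterated derivatives of $X_L$ of order at most $i$. By Hilbert's basis theorem, $J_i=J_{i+1}$ for some $i$, and this $i$ can be found with Gröbner bases. The ideal $J_i$ is then closed under the derivations. So all derivatives of $e$ vanish at the origin if and only if those of order at most $i$ do. The latter can be checked with rational arithmetic. Since $e$ is analytic, this decides whether $e=0$.

(2) Corollary 6.1 reduces equivalence to finitely many zero tests for variable-free expressions. Conversely, every such expression is the output of a zero-ary program, which can be compared with the constant $0$. Under Schanuel's conjecture the theory of the real exponential field is decidable [17], and hence so is the zero test. ∎

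*Proof of Theorem 6.3.* The laws are sound. For completeness, we show by induction on depth that a tensor term $\theta(\mathbf x)$ that vanishes on all dense databases can be rewritten to $0$.

Blow-ups of dense databases are dense, and (1) also holds for instances, evaluated at copies of their elements. By Lemma 5.5, $\theta(w)$ therefore vanishes for all real multiplicities $w$, on every dense database and under every assignment.

*Outer sums.* The laws rewrite $\theta$ as

$$\psi_0+\sum_{y_1}\psi_1+\dots+\sum_{y_1}\cdots\sum_{y_k}\psi_k,$$

where no $\psi_j$ has outer sums. Averaging over permutations makes $\psi_j$ symmetric in $y_1,\dots,y_j$. These steps do not increase the depth.

By Lemma 5.2, the polynomial $\theta(v,\mathbf 1)$ in $v$ is zero. Its part of degree $j$ has the values of $\psi_j$ as its symmetric coefficient tensor. So each $\psi_j$ vanishes on all dense databases under all assignments. We may thus assume that $\theta$ has no outer sums.

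*Exponentials.* The laws make denominators invertible. After multiplying by them, we obtain a term $\sum_ip_i\cdot\exp(u_i)$. The $p_i$ are polynomials in the atoms, and each $u_i$ is $0$ or has smaller depth. If $u_i-u_j$ has the same value on all dense databases and assignments, the induction hypothesis lets us merge the two summands. Assume that all such merges have been made.

Take a finite domain $A$ and assign distinct elements to the free variables. Regard all embedding values over $A$, together with $w\in(0,\infty)^A$, as real variables.

If $A$ is large enough, this setting simulates any given dense database and assignment. Choose a surjection $\varphi$ from $A$ onto its domain that respects the two assignments. Pull the embeddings back along $\varphi$, and put $w_a=1/|\varphi^{-1}(\varphi(a))|$. Every tensor term then keeps its value.

Hence, for large $A$, no two $u_i$ differ by a constant as functions of these variables. By Lemma 5.1, all $p_i$ vanish. Distinct atoms are distinct variables, so each $p_i$ is the zero polynomial. ∎

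*Proof of Proposition 6.4.* The terms of FOCQ are built from rationals and atoms by $+$, $\cdot$, $\sum$ and $\max$. Its formulas are Boolean combinations of comparisons, which we may write as $\theta>0$.

For $T\ge1$, obtain $\theta_T$ from $\theta$ by replacing each $\max(a,b)$ with

$$a+(b-a)\cdot\sigma\big(T(b-a)\big).$$

For all real $z$ we have $|\mathrm{ReLU}(z)-z\sigma(Tz)|\le|z|\exp(-T|z|)\le1/T$. By induction on $\theta$, there are positive integers $c$ and $q$ such that, on every classical database with $n$ elements,

$$q\theta\in\mathbb Z,\qquad|\theta|\le(n+2)^c,\qquad|\theta-\theta_T|\le(n+2)^c/T.$$

Take $T=4q(n+2)^c$, which is itself a term. Then $\theta>0$ holds if and only if $\theta_T-1/(2q)>0$.

The translation from terms to NRPs in [20] needs only affine transformations apart from $\max$. With a transformation rule for $\sigma$, it gives a smooth NRP whose output embedding lists the values $\theta_T-1/(2q)$ for all comparisons in the formula. The Boolean combination is the required gate. ∎
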